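\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\intercal}
\newcommand{\bag}[1]{\langle #1\rangle}

\title{An exponential lower bound for BFGS with unit steps\\
on piecewise linear non-smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Xie and W\"achter proved that the BFGS method with an Armijo-Wolfe line search finds an unbounded direction of $|v_1\T x|+v_0\T x$ in finitely many iterations when $v_0,v_1$ are linearly independent. We ask how long the method can be delayed when the absolute value is replaced by a maximum of several. For every $\ell$ we construct such a function with $O(\ell)$ variables, $O(\ell)$ pieces, real coefficients and condition number $2^{O(\ell)}$, on which BFGS, started from the identity matrix, takes $2^\ell$ steps without generating an unbounded direction. Every step is a unit step and minimizes the function on its search line. The example applies to every Armijo-Wolfe line search that tries the unit step first and has Armijo parameter at most $1/2$. In contrast, the number of iterations spent in a ball is at most logarithmic in the condition number for two pieces, and at most polynomial in the condition number and the number of pieces in general. The construction also gives polyhedral norms whose value the method needs exponentially many iterations to reduce by more than half.
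\end{abstract}

\section{Introduction}

The Broyden--Fletcher--Goldfarb--Shanno (BFGS) method learns an inverse Hessian from differences of gradients and is the standard quasi-Newton method for smooth minimization \cite{NW}. Lewis and Overton \cite{LO} found that, with an Armijo-Wolfe line search, it is also very effective on non-smooth functions. The update appears to rescale the space around the kinks, much as the ellipsoid method does; Guo and Lewis \cite{GLrescale} explore this analogy. It suggests that, on functions where BFGS cannot get stuck, the number of iterations might be polynomial in the dimension and in the logarithm of a condition number.

Convergence for smooth convex functions goes back to Powell \cite{Powell}. The non-smooth theory began with very simple functions, such as the maximum of two affine functions \cite{LZ,XW} and the Euclidean norm \cite{LO,GL}. Xie and W\"achter \cite{XW} proved that on $|v_1\T x|+v_0\T x$, with $v_0,v_1$ linearly independent, BFGS always terminates with an unbounded direction. On the same function the gradient method can converge to a non-stationary point \cite{AO}.

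Recently, Xie \cite{Xie} proved that every infinite BFGS run on a norm converges to the origin. The same paper gives a convex polyhedral function on which BFGS converges to a non-stationary corner, where the origin lies in the affine hull of the active gradients. Chen \cite{Chen} constructed non-polyhedral functions on $\R^4$ on which the linear rate is arbitrarily slow. These results do not say how the work depends on the number of pieces.

In this paper we keep the geometry of \cite{XW} and vary only the number $N$ of pieces. All pieces are linear, and all decrease at the same rate along a ridge, so corners of the kind used in \cite{Xie} cannot occur. We start from the identity matrix and count the iterations that the method can spend in a ball, in terms of a condition number $\kappa$ that includes the radius. For fixed line search parameters, the count is $O(1+\log(1+\kappa))$ when $N=2$ and $O(N+N^2\kappa)$ in general. Our main result is that it can reach $2^\ell$ while the dimension, $N$ and $\log\kappa$ are all $O(\ell)$. This holds for every line search that tries the unit step first and has Armijo parameter at most $1/2$, including the bracketing search used in \cite{LO,XW}. The data are real numbers; we bound their size but not their bit length.

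Thus the two-piece theorem has no extension to $N$ pieces with an iteration bound polynomial in the dimension, $N$ and $\log\kappa$. The convergence theorem for norms is limited in the same way; see Corollary~\ref{cor:norm}. Prescribing a run with exact unit steps and fitting a function to it afterwards is a technique from the smooth non-convex examples of Dai \cite{Dai} and Mascarenhas \cite{Mas}. Doubling the length of a run with a bounded number of new variables is the idea of Klee and Minty \cite{KM}. Our task is to make BFGS forget a run and repeat it \emph{on the same pieces}, while preserving convexity and losing only a constant factor in conditioning.

Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:relations} collects the relations satisfied by exact unit steps. The lower bound is proved in Section~\ref{sec:main} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:conclusion} concludes.

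\textbf{Notation.} We write $[K]=\{0,1,\ldots,K\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The restriction of a symmetric matrix to a subspace is the restriction of its bilinear form.

\section{Description of the problem}\label{sec:problem}

We consider functions on $\R^n$ of the form
\begin{equation}\label{eq:class}
f(x)=\max_{1\le i\le N} w_i\T x,
\qquad w_1\T e=\cdots=w_N\T e=1 \ \text{ for some } e\in\R^n .
\end{equation}
They are unbounded below, since $f(x-te)=f(x)-t$. The class contains
\begin{equation}\label{eq:abs}
f(x)=\max_{1\le i\le m}|v_i\T x|+v_0\T x,
\qquad v_0\T e=1,\quad v_1\T e=\cdots=v_m\T e=0,
\end{equation}
and $m=1$, $v_1\ne0$ is the case treated in \cite{XW}.

Let $g_k=\nabla f(x_k)$. From $x_0$ and $H_0=I$, the algorithm computes $p_k=-H_kg_k$, $s_k=\alpha_kp_k$ and $x_{k+1}=x_k+s_k$. The step size $\alpha_k>0$ must satisfy the sufficient decrease and curvature conditions
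\begin{equation}\label{eq:wolfe}
f(x_{k+1})\le f(x_k)+c_1g_k\T s_k,\qquad g_{k+1}\T s_k\ge c_2\,g_k\T s_k,
\end{equation}
where $0<c_1<c_2<1$. With $y_k=g_{k+1}-g_k$ and $r_k=s_k\T y_k$, the update is
\begin{equation}\label{eq:update}
H_{k+1}=\Big(I-\frac{s_ky_k\T}{r_k}\Big)H_k\Big(I-\frac{y_ks_k\T}{r_k}\Big)+\frac{s_ks_k\T}{r_k}.
\end{equation}
If no step size is acceptable, the algorithm terminates. A line search is \textbf{unit-first} if it returns $\alpha_k=1$ whenever that step size is acceptable. We make the usual assumption, which we verify in our examples.

\begin{assumption}\label{ass}
The function $f$ is differentiable at every iterate.
\end{assumption}

Given $R>0$, we say that the algorithm is \textbf{confined for $K$ iterations} if it finds step sizes in iterations $0,\ldots,K-1$ and $\|x_k-x_0\|\le R$ for all $k\in[K]$. With $G=\max_i\|w_i\|$ and the shortest $e$ in \eqref{eq:class}, the \textbf{condition number} is
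\[
\kappa=GR\,\|e\|^2=\frac RG\,\big(G\|e\|\big)^2 .
\]
Here $R/G$ compares the radius with a gradient step, and $G\|e\|$ compares the steepest slope with the slope along the ridge.

\section{Iterative relations}\label{sec:relations}

Define $B_k=H_k^{-1}$, $\bag{u,u'}_k=u\T H_ku'$, $q_k=\bag{g_k,g_k}_k$ and $\nu_k=H_kg_k/q_k$. The standard formulas for the inverse and the determinant of \eqref{eq:update} read \cite{NW}
\begin{equation}\label{eq:B}
B_{k+1}=B_k-\frac{g_kg_k\T}{q_k}+\frac{y_ky_k\T}{r_k},
\qquad \det H_{k+1}=\frac{\alpha_k^2q_k}{r_k}\det H_k .
\end{equation}
The words \emph{length} and \emph{orthogonal} always refer to the current inner product $\bag{\cdot,\cdot}_k$. Norms and projections are Euclidean.

We choose the gradients first and the function later. An \textbf{orthogonal run} consists of a positive definite matrix $H_0$ and nonzero vectors $g_0,\ldots,g_K$ such that
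\[
\bag{g_k,g_{k+1}}_k=0\qquad(k<K),
\]
where $H_{k+1}$ is given by \eqref{eq:update} with $s_k=-H_kg_k$. Then $r_k=q_k$ and $g_{k+1}\T s_k=0$. We call $u\T\nu_k$ the \textbf{slope} of $u$ in step $k$. Since $s_k=-q_k\nu_k$, the step lowers $u\T x$ by $q_k$ times this slope.

\begin{lemma}\label{lem:rules}
An orthogonal run has the following properties.
\begin{enumerate}
\item[(a)] The determinant of $H_k$ is constant.
\item[(b)] The linear map that sends $g_k$ to $g_k-g_{k+1}$ and fixes the vectors orthogonal to $g_k$ is an isometry from $\bag{\cdot,\cdot}_k$ to $\bag{\cdot,\cdot}_{k+1}$. The update changes each length by a factor of at most $1+\sqrt{q_{k+1}/q_k}$ in either direction.
\item[(c)] $\nu_{k+1}=\nu_k+H_kg_{k+1}/q_{k+1}$.
\item[(d)] Suppose that all gradients lie in a subspace $P$. The restrictions of the $H_k$ to $P$, and the projections of the $s_k$ onto $P$, depend only on the gradients and on the restriction of $H_0$. A vector that is initially orthogonal to $P$ remains so and keeps its length. In particular, $s_k\in H_0P$.
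\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
Part (a) follows from \eqref{eq:B}. If $u\T s_k=u'{}\T s_k=0$, then \eqref{eq:update} gives $\bag{u,u'}_{k+1}=\bag{u,u'}_k$. The secant equation $H_{k+1}y_k=s_k$ gives $\bag{u,y_k}_{k+1}=0$ and $\bag{y_k,y_k}_{k+1}=q_k$. This proves the isometry, and shows that $q_{k+1}=\bag{g_{k+1},g_{k+1}}_k$. The map and its inverse are $u\mapsto u\mp(u\T\nu_k)g_{k+1}$, so the Cauchy--Schwarz inequality yields the bound on lengths. Moreover,
\[
\bag{u,g_{k+1}}_{k+1}=\bag{u+(u\T\nu_k)g_{k+1},\,g_{k+1}}_k
\]
for all $u$, which is (c). The first claim in (d) follows from \eqref{eq:update} and $u\T s_k=-\bag{u,g_k}_k$. The others hold because the isometry maps $P$ onto $P$ and fixes the vectors orthogonal to $P$.
\end{proof}

We often use (b) as follows. If $g_k$ belongs to an orthogonal basis, then replacing it by $g_k-g_{k+1}$ gives an orthogonal basis for the next inner product, with the same lengths. The slope of $u$ in step $k$ is the coefficient of $g_k$ in the expansion of $u$.

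Now take an orthogonal run with $H_0=I$, a point $x_0$ and a vector $e$. For $k\in[K]$ put $x_{k+1}=x_k+s_k$ and $f_k=g_k\T x_k$. Give the final point $x_{K+1}$ the value $f_{K+1}=f_K-q_K/2$. The \textbf{gap} of a vector $g$ at $x_k$ is $f_k-g\T x_k$. For $\Theta,F\ge1$, these data form a \textbf{trajectory of size $(\Theta,F)$} if, for all $j,k\in[K]$,
\begin{enumerate}
\item[(T1)] $g_k\T e=1$ and $f_k-f_{k+1}\ge q_k/2$;
\item[(T2)] the gap of $g_j$ at $x_k$ is positive unless $g_j=g_k$;
\item[(T3)] the gap of $g_j$ at $x_{K+1}$ is at least $\|g_j\|/\Theta$;
\item[(T4)] $\|e\|\le\Theta$, $\|\nu_k\|\le\Theta$, $\|x_0\|\le\Theta F$, $\|g_j\|\le F$, and $|g_j\T x_i|\le F$ for $i\in[K+1]$.
\end{enumerate}
The first two conditions make the run a BFGS run on $\max_j g_j\T x$. The other two serve the induction. Since the gap of $g_K$ at $x_{K+1}$ is $q_K/2$, the conditions imply
\begin{equation}\label{eq:basic}
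\begin{gathered}
\|g_j\|\ge1/\Theta,\qquad q_K\ge2/\Theta^2,\qquad q_j\le2F,\\
|f_k|\le F,\qquad \|x_j-x_k\|\le2\Theta(f_j-f_k)\le4\Theta F\qquad(j\le k\le K+1).
\end{gathered}
\end{equation}
A trajectory is \textbf{clean} if $H_K-I$ has rank at most $6$ and norm at most $1/2$.

When we \emph{adjoin coordinates}, we pad the existing gradients with zeros and the matrices with an identity block. The new entries of $e$ and $x_0$ can then be chosen freely without affecting the existing steps, values or gaps.

\section{Main result}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. For every integer $\ell\ge1$ there are a function \eqref{eq:abs} on $\R^{13\ell+2}$ with $m\le C\ell$ and a point $x_0$, where $v_0,\ldots,v_m,e,x_0$ have norm at most $C^\ell$, such that the following holds. For any $0<c_1\le1/2$, any $c_1<c_2<1$ and any unit-first line search, the algorithm started from $x_0$ and $H_0=I$ completes at least $2^\ell$ iterations. For every $k<2^\ell$:
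\begin{itemize}
\item $\alpha_k=1$, and $f$ is differentiable at $x_k$ and $x_{k+1}$;
\item $x_{k+1}$ minimizes $f$ on the line $x_k+\R p_k$, so $p_k$ is not an unbounded direction;
\item $\|x_{k+1}-x_0\|\le C^\ell$ and $f(x_{k+1})\ge f(x_0)/2>0$.
\end{itemize}
\end{theorem}

We prove the theorem by running a trajectory twice, the second time translated down the ridge. Between the two copies we must restore the matrix and move the point. A bounded number of very short steps restores the matrix (Lemmas~\ref{lem:words} and~\ref{lem:steer}), and eight explicit steps move the point (Lemma~\ref{lem:bridge}).

The first lemma uses a standard argument from control theory on Lie groups; compare \cite{JS}.

\begin{lemma}\label{lem:words}
Let $d\ge2$, let $H$ be a positive definite $d\times d$ matrix with $\det H=1$, let $\gamma_0\in\R^d$, and let $U$ be a proper subspace of $\R^d$. There are orthogonal runs $u_1(\epsilon),\ldots,u_J(\epsilon)$ with initial matrix $H$, depending smoothly on a parameter vector $\epsilon$ near some $\epsilon^*$, such that:
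\begin{enumerate}
\item[(a)] $u_1\T H\gamma_0=0$, and $q_{j+1}<q_j/400$ throughout;
\item[(b)] at $\epsilon^*$ the last matrix is $I$, and the derivative of its restriction to $U$ maps onto the symmetric forms on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:words}]
Choose $S$ with $S\T HS=I$ and $\det S=1$ whose first column is $H$-orthogonal to $\gamma_0$, and let $u_1$ be that column. Suppose the current gradient is $t$ times column $i$, and take as the next gradient $-\epsilon t$ times column $i'\ne i$. By Lemma~\ref{lem:rules}(b), a new orthonormal basis is obtained by adding $\epsilon$ times column $i'$ to column $i$. Thus a word $1=i_1,i_2,\ldots,i_J=1$ with distinct consecutive letters, and nonzero coefficients $\epsilon_1,\ldots,\epsilon_{J-1}$, define an orthogonal run with $q_{j+1}/q_j=\epsilon_j^2$. Its last matrix is $(SXX\T S\T)^{-1}$, where $X$ is the corresponding product of elementary matrices.

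Call the coefficients admissible if $0<|\epsilon_j|<1/20$ for all $j$. The admissible products form a semigroup $\mathcal S$ in $SL_d(\R)$. Its closure contains the products in which some coefficients vanish. It therefore contains all elementary matrices, and is the whole group.

With arbitrary real coefficients, the countably many words cover $SL_d(\R)$. By Sard's theorem, the product map of some word is a submersion at some point. Being polynomial, it is a submersion on a dense open set of coefficients. Hence there is a nonempty open set $\mathcal O\subset SL_d(\R)$ of products attained at admissible coefficients where this map is a submersion. Choose an element of $\mathcal S\cap S^{-1}\mathcal O^{-1}$ and concatenate the two words. This represents $X=S^{-1}$ by admissible coefficients $\epsilon^*$ at which the product map is a submersion.

For $X=S^{-1}\exp Z$ with $\operatorname{tr}Z=0$, the last matrix is $I-Z-Z\T+O(\|Z\|^2)$. Since $U$ is proper, every symmetric form on $U$ is the restriction of a traceless one. This proves (b).
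\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
For all $d,\Lambda\ge1$ there are $C,\eta>0$ with the following property. Consider a trajectory of size $(\Theta,F)$ in $P=\R^n$ with $\Lambda^{-1}I\preceq H_K\preceq\Lambda I$. Let $U\subset P$ be a subspace of dimension at most $d$ that contains $g_K$ and the range of $H_K-I$. For every symmetric $E$ with range in $U$ and $\|E\|\le\eta$, the trajectory can be prolonged by $J$ gradients, $1\le J\le C$, to a trajectory of size $(C\Theta,CF)$ in $P\oplus\R^3$ such that:
\begin{enumerate}
\item[(a)] the new gradients lie in $U\oplus\R^3$ and have norm at most $1/(100\Theta)$;
\item[(b)] the last matrix $H_*$ satisfies $\|H_*-I\|\le1/2$, and its restriction to $P$ is $I+E$.
\end{enumerate}
The number $J$ does not depend on $E$, and the prolongation is continuous in $E$. For $E=0$ it is clean.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
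Let $\omega,\zeta,\xi$ be the new coordinate vectors, and let $W=U\oplus\R\omega$. For a small constant $\delta\in(0,1)$ put $\sigma=\delta/\Theta$ and $M=\Theta/\delta^2$. We replace $e$ by $e+M\zeta$ and add $MF\xi$ to all points. In \eqref{eq:constraints} and the list of parameters after it, $e$ and $x_{K+1}$ denote the old vectors.

\emph{Construction.} Put $\gamma_0=g_K/\sqrt{q_K}$, and seek $g_{K+j}=\sigma\gamma_j\in U\oplus\R^3$ for $1\le j\le J$. We require orthogonality, $g_{K+j}\T(e+M\zeta)=1$, and a decrease of exactly $q_k/2$ in each step $k\ge K$. These requirements read
\begin{equation}\label{eq:constraints}
\begin{gathered}
\gamma_j\T H_{K+j-1}\gamma_{j-1}=0,\qquad \gamma_j\T\Big(\zeta+\frac eM\Big)=\delta,\\
\gamma_j\T\Big(\xi+\frac{x_{K+1}}{MF}-\frac{\delta\sigma^2}{F}\sum_{i=1}^{j-1}H_{K+i}\gamma_i\Big)
=\frac{\delta f_{K+1}}F-\frac{\delta\sigma^2}{2F}\sum_{i=1}^{j-1}\gamma_i\T H_{K+i}\gamma_i .
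\end{gathered}
\end{equation}
With $\tau=\sigma/\sqrt{q_K}$, the first update is
\[
B_{K+1}=B_K-\gamma_0\gamma_0\T+(\gamma_0-\tau\gamma_1)(\gamma_0-\tau\gamma_1)\T,
\]
and the later updates do not involve $\sigma$. All these matrices differ from $I$ only on $U\oplus\R^3$. Given controls $u_1,\ldots,u_J\in W$, define $\gamma_j$ recursively as the projection of $u_j$ onto the affine subspace \eqref{eq:constraints} of $U\oplus\R^3$.

Identify $U$ isometrically with a coordinate space. Apart from the controls, the recursion depends on two kinds of data. The first is the pair $(H_K|_W,\gamma_0)$. It has $\det H_K|_W=1$ and lies in one of finitely many compact sets determined by $d$ and $\Lambda$. The second is the vector $\theta$ consisting of
\[
\tau,\quad \delta,\quad \delta f_{K+1}/F,\quad \delta\sigma^2/F,\quad
\text{and the projections of $e/M$ and $x_{K+1}/(MF)$ onto $U$.}
\]
By \eqref{eq:basic}, each of these has norm at most $5\delta$.

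Treat $\theta$ as a free parameter. At $\theta=0$ the first update does nothing, and \eqref{eq:constraints} says that $\gamma_j$ lies in $W$ and is orthogonal to its predecessor. The controls of Lemma~\ref{lem:words} are then left unchanged by the projections. At these controls the three constraint normals are linearly independent, so the recursion is smooth nearby. By Lemma~\ref{lem:words}(b) and the implicit function theorem, the equation $H_*|_U=I+E$ has a solution $(u_j)$ that depends continuously on the pair, on $\theta$ and on $E$, near any given pair and near $\theta=0$, $E=0$.

Finitely many such neighborhoods cover the compact sets of pairs. We obtain $\eta>0$ and $C_0$, depending only on $d$ and $\Lambda$, such that for all small $\delta$ property (b) holds, $J\le C_0$, and the new steps satisfy
\begin{equation}\label{eq:small}
q_{k+1}<\frac{q_k}{400},\qquad \|g_k\|\le C_0\sigma,\qquad q_k\ge\frac{\sigma^2}{C_0},\qquad
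\sum\|s_k\|\le C_0\sigma,\qquad \sum q_k\le C_0\sigma^2 .
\end{equation}
For small $\delta$ this gives (a). If $E=0$, then $H_*-I$ vanishes on $P\times P$, so its rank is at most $6$.

\emph{Verification.} Condition (T1) holds by construction. There are three kinds of gaps to check.

First, by (T3), \eqref{eq:small} and $\|g_j\|\ge1/\Theta$, an old gradient $g_j$ has gap at least
\[
\|g_j\|/\Theta-C_0\sigma\|g_j\|-C_0\sigma^2\ \ge\ \|g_j\|/(2\Theta)
\]
at every point from $x_{K+1}$ on, if $\delta$ is small.

Second, for new indices $i\ne j$, Lemma~\ref{lem:rules}(b) and \eqref{eq:small} give
\[
|g_j\T s_i|\le(21/20)^{|i-j|}\sqrt{q_iq_j}\le10^{-|i-j|}\,q_{\min(i,j)} .
\]
The gap of a new gradient $g_j$ at $x_k$ is therefore
\[
\sum_{i=j}^{k-1}\Big(-\frac{q_i}2-g_j\T s_i\Big)\ge\frac{q_j}4\quad(k>j),
\qquad
\sum_{i=k}^{j-1}\Big(\frac{q_i}2+g_j\T s_i\Big)>0\quad(K<k<j).
\]
In particular, $g_j\T x_{K+1}\le f_{K+1}$.

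Third, for a new gradient $g_j$ and $k\le K$, \eqref{eq:basic} now gives
\[
g_j\T x_k\le f_{K+1}+2C_0\delta\,(f_k-f_{K+1})<f_k
\]
if $\delta$ is small. This proves (T2). Fix $\delta$, depending only on $d$ and $\Lambda$. The same estimates give (T3) with $C\Theta$ in place of $\Theta$. Condition (T4) follows from \eqref{eq:basic}, \eqref{eq:small} and $M=\Theta/\delta^2$.
\end{proof}

We next construct the \textbf{bridge}, which moves the point arbitrarily far while changing the matrix by only a bounded factor. Suppose that an orthogonal run has arrived at a point $x^*$, where its gradient $a_1$ has squared length $\mu$ and satisfies $a_1\T e=1$. Let $L>0$ and adjoin six coordinates. Let $b_1,X,Z,Y_2,Y_3,Y_4$ be multiples of the six new coordinate vectors, with squared lengths $64L,\mu/2,\mu,\mu,\mu,\mu$ respectively. We continue the run with $b_1,a_2,b_2,a_3,b_3,a_4,b_4$, where
\begin{equation}\label{eq:bridge}
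\begin{gathered}
a_2=Z+4X+(a_1-b_1),\qquad a_3=Z-(a_1-b_1),\qquad a_4=Z-X+(a_1-b_1),\\
b_j=t_j(a_j-b_{j-1})+Y_j\quad(j=2,3,4),\qquad t_2=t_3=\tfrac12 .
\end{gathered}
\end{equation}
Choose the new entries of $e$ so that $X\T e=0$ and $b_1\T e=Z\T e=Y_j\T e=1$. Then $a_j\T e=b_j\T e=1$ for all $j$.

We call the step with gradient $b_i$ the $i$-th \emph{long step}. For $i\in[3]$, \emph{station $i$} consists of the two points at which $a_{i+1}$ and $b_{i+1}$ are used. \emph{Station $4$} is the final point, with its value defined as in Section~\ref{sec:relations}.

\begin{table}[ht]
\centering
\caption{The bridge in the limit $\mu/L\to0$. Gaps and decreases are in units of $L$.}\label{tab}
\medskip
$\begin{array}{c|cccc|ccccc}
\hline\hline
&\multicolumn{4}{c|}{\text{slope in long step}}&\multicolumn{5}{c}{\text{gap at station}}\\
&1&2&3&4&0&1&2&3&4\\ \hline
a_1&1&-0.9&0.4&0&0&32&9.6&9.2&8.7\\
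b_1&1&-1&1&-1&0&32&8&10&8.5\\
a_2&0&1&-1&1&32&0&8&2&2.5\\
b_2&-1/2&1&-1&1&64&0&8&2&2.5\\
a_3&0&0&1&-1&40&8&0&2&0.5\\
b_3&1/4&-1/2&1&-1&32&16&0&2&0.5\\
a_4&0&0&0&1&42&10&2&0&0.5\\
b_4&-1/8&1/4&-1/2&1&48&8&4&0&0.5\\ \hline
\multicolumn{5}{l|}{\text{decrease of the value since }x^*}&0&32&40&42&42.5\\
\multicolumn{5}{l|}{\text{decrease of }a_1\T x\text{ since }x^*}&0&64&49.6&51.2&51.2\\
\hline\hline
\end{array}$
\end{table}

\begin{lemma}[Bridge]\label{lem:bridge}
If $\mu/L$ is small enough, then $t_4=\frac12+O(\mu/L)$ and the new entries of $x_0$ can be chosen so that the following holds, with absolute constants.
\begin{enumerate}
\item[(a)] The run remains orthogonal. In each of the eight steps the value decreases by at least $q_k/2$, and the slopes of $a_1,b_1,X,Z,Y_j$ are $O(1)$.
\item[(b)] When $b_4$ is used, it is orthogonal to $a_1$. At that time, every vector has its length within a constant factor of its length when $a_1$ was used.
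\item[(c)] At each point of stations $0$ to $3$, the seven bridge gradients not in use have positive gaps. Up to errors $O(\mu)$, the gaps and decreases are those in Table~\ref{tab}. Their exact values, like the final length of $a_1$, depend only on $\mu$ and $L$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bridge}]
By Lemma~\ref{lem:rules}(d) we may work in the span $V$ of the orthogonal vectors $a_1,b_1,X,Z,Y_2,Y_3,Y_4$. The first update replaces $a_1$ in this basis by $a_1-b_1$. By \eqref{eq:bridge}, the vectors $a_2,a_3,a_4$ are then mutually orthogonal, with squared lengths $10\mu,2\mu,\frac52\mu$. Define
\[
Q_1=64L,\qquad Q_j=t_j^2Q_{j-1}+\mu,\qquad
\widetilde Y_j=Y_j-\frac{\mu}{t_jQ_{j-1}}(a_j-b_{j-1}).
\]
We claim that when $b_i$ is used, its squared length is $Q_i$ and
\begin{equation}\label{eq:basis}
b_i;\qquad a_j-b_j,\ \widetilde Y_j\quad(2\le j\le i);\qquad a_j,\ Y_j\quad(i<j\le4)
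\end{equation}
is an orthogonal basis of $V$. This holds for $i=1$. If it holds for $i<4$, then $a_{i+1}$ is orthogonal to $b_i$, and the next update replaces $b_i$ by $b_i-a_{i+1}$. The pair $b_i-a_{i+1},Y_{i+1}$ can be exchanged for the orthogonal pair $b_{i+1},\widetilde Y_{i+1}$. Hence $b_{i+1}$ is orthogonal to $a_{i+1}$, and the following update replaces $a_{i+1}$ by $a_{i+1}-b_{i+1}$. This proves the claim and the orthogonality of the run.

The coefficients of all these bases in the initial basis are smooth functions of $(\mu/L,t_4)$ near $(0,\frac12)$, and the coefficient matrices are invertible there. So all slopes are smooth and bounded. Note also that
\begin{equation}\label{eq:relation}
a_2-5a_3+4a_4=10(a_1-b_1).
\end{equation}
At $\mu/L=0$, \eqref{eq:basis} shows that in long step $i$ the slope of $b_i$ is $1$. The slopes of all $Y_j$, of $a_j-b_j$ for $2\le j\le i$, and of $a_j$ for $j>i$ are $0$. With \eqref{eq:bridge} and \eqref{eq:relation}, this gives the slopes in Table~\ref{tab} for $t_4=\frac12$. For general $t_4$, it gives $\frac25(2-1/t_4)$ as the slope of $a_1$ in the last step. This has a simple zero at $t_4=\frac12$. By the implicit function theorem, some $t_4=\frac12+O(\mu/L)$ makes $a_1$ exactly orthogonal to $b_4$. Then $Q_i=4^{4-i}L+O(\mu)$.

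At $(\mu/L,t_4)=(0,\frac12)$, both $a_j$ and $b_j$ have coefficient $(-1)^{j-1}$ on $b_1$ in the initial basis, for $j\ge2$. So for $i=4$ the six vectors in \eqref{eq:basis} other than $b_4$ have coefficient $O(\mu/L)$ on $b_1$. Their initial squared lengths are thus $O(\mu)$, and their final squared lengths are at least $\mu$. For $b_4$ the initial squared length is $O(L)$ and the final one is $Q_4$. Since the basis is orthogonal at the end, the initial length of every vector in $V$ is at most a constant times its final length. The determinant is unchanged and $\dim V=7$, so the reverse bound holds too. This proves (b).

It remains to choose $x_0$. Tentatively prescribe a decrease of $q_k/2$ in each step. Since the steps do not depend on $x_0$, this prescribes $g\T x^*$ for each bridge gradient $g$. Long step $i$ changes the gap of $g$ by $Q_i(\text{slope}-\frac12)$, and each other step changes it by $O(\mu)$. This yields the right half of Table~\ref{tab}.

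The only linear relation among the eight gradients is \eqref{eq:relation}. The six new entries of $x_0$ can therefore realize the prescribed numbers exactly when these satisfy \eqref{eq:relation}. They do so up to an error $O(\mu)$, because $32-5\cdot40+4\cdot42=0$. An extra decrease $\rho$ in the second long step changes the left side by $\rho$. An extra decrease $\rho$ in the third changes it by $-4\rho$. One of these, with $0\le\rho=O(\mu)$, removes the error. This completes (a).

The positive entries of the table give positive gaps. For the zero entries, consider the step with gradient $a_j$. It lowers the value by exactly $q_k/2$, lowers $a_j\T x$ by $q_k$, and leaves $b_j\T x$ unchanged. So $b_j$ has gap $q_k/2$ before this step, and $a_j$ has gap $q_k/2$ after it. This proves (c).
\end{proof}

\begin{lemma}[Doubling]\label{lem:double}
There is an absolute constant $C$ with the following property. Suppose there is a clean trajectory of size $(\Theta,F)$ in $\R^n$ with $K+1$ gradients, $N$ of them distinct. Then there is a clean trajectory of size $(C\Theta,CF)$ in $\R^{n+13}$ with more than $2(K+1)$ gradients, at most $N+C$ of them distinct.
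\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:double}]
The symbols $g_k,x_k,f_k,H_K,e$ refer to the given trajectory in $P=\R^n$, and $\Pi$ is the projection onto $P$. Put
\[
\mu=(C_1\Theta)^{-2},\qquad L=C_2F,
\]
where $C_1$ and then $C_2$ are chosen as large absolute constants. Constants in $O(\cdot)$ never depend on $C_2$, and in Steps 1 to 3 they do not depend on $C_1$.

\emph{Step 1: steering.} Let $U$ be spanned by the range of $H_K-I$ and by $g_0$, $g_K$, $e$ and $x_{K+1}-x_0$. Apply Lemma~\ref{lem:steer} with $d=10$, $\Lambda=2$, and a matrix $E$ to be determined. Write $g_*,H_*,q_*,\nu_*$ for the data of the last step, $x^*$ and $f^*$ for the final point and value, and $e'$ for the extended ridge vector. The trajectory so far has size $(O(\Theta),O(F))$.

\emph{Step 2: aiming.} Let $\Delta=42.5L+O(\mu)$ and $\lambda=51.2L+O(\mu)$ be the exact total decreases of the value and of $a_1\T x$ in Lemma~\ref{lem:bridge}. Define
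\[
h=f_0-f^*+\Delta,\qquad \bar\nu=\frac{\Pi x^*-x_0+he}{\lambda}\in U .
\]
By (T4) and \eqref{eq:basic}, for large $C_2$,
\begin{equation}\label{eq:oldslope}
\|\bar\nu\|\le\Theta,\qquad g_j\T\bar\nu=\tfrac{425}{512}+O(F/L)\quad(j\in[K]).
\end{equation}
Every steering gradient $g$ has $|g\T\bar\nu|\le0.01$ and $|g\T(e'-e)-1|\le0.01$, by Lemma~\ref{lem:steer}(a). Adjoin a coordinate vector $\chi$ and put
\[
\nu=\bar\nu+\beta(e'-e)+\beta'\chi .
\]
Choose $\beta$ so that $g_*\T\nu=1$. Then $\Pi\nu=\bar\nu$, $|\beta-1|\le0.03$, and
\begin{equation}\label{eq:midslope}
0.9\le g\T\nu\le1.1\qquad\text{for every steering gradient } g .
\end{equation}
Apart from its last entry, $\nu-\nu_*$ has norm $O(\Theta)$. For large $C_1$ we can therefore choose $\beta'\in[\frac12\mu^{-1/2},\mu^{-1/2}]$ so that $(\nu-\nu_*)\T H_*^{-1}(\nu-\nu_*)=1/\mu$. The next gradient is
\[
a_1=\mu H_*^{-1}(\nu-\nu_*).
\]
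It is orthogonal to $g_*$ and has squared length $\mu$. By Lemma~\ref{lem:rules}(c), its step is $-\mu\nu$. Also $\|a_1\|\le\sqrt{2\mu}$ and $a_1\T\chi\ge\sqrt\mu/2$. Choose the $\chi$-entry of the ridge vector so that its product with $a_1$ is $1$, and the $\chi$-entry of the starting point so that $a_1\T x^*=f^*$. These entries are $O(C_1\Theta)$ and $O(C_1\Theta F)$. For large $C_1$, \eqref{eq:basic} shows that every earlier point $x$, with value $\varphi$, satisfies
\begin{equation}\label{eq:a1}
|a_1\T(x-x^*)|\le\tfrac12(\varphi-f^*).
\end{equation}

\emph{Step 3: the bridge.} Continue with Lemma~\ref{lem:bridge}. A vector $u$ supported on the coordinates that existed before the bridge is $(u\T\nu)a_1$ plus a vector orthogonal to all bridge gradients. By Lemma~\ref{lem:rules}(d), along the bridge
\begin{equation}\label{eq:drag}
u\T(x^*-x)=(u\T\nu)\,a_1\T(x^*-x).
\end{equation}
Hence station $4$ has projection $\Pi x^*-\lambda\bar\nu=x_0-he$, and its value is $f^*-\Delta=f_0-h$. The same decomposition and Lemma~\ref{lem:bridge}(b) show that all of $P$ is orthogonal to $b_4$ in the last step. They also show that the bridge changes the restriction of the matrix to $P$ by $O(\mu)\,\bar\nu\bar\nu\T$.

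The update from $g_*$ to $a_1$ changes the matrix by $O(\sqrt{\mu/q_*})=O(1/C_1)$. So when $b_4$ is used, the restriction to $P$ is $I+E+E'$ with $\|E'\|=O(1/C_1)$. Fix $C_1$ so that also $\|E'\|\le\eta$. The range of $E'$ lies in $U$ by \eqref{eq:B}, because all gradients from $g_K$ on lie in $U\oplus\R^{10}$. The map $E\mapsto-E'$ is continuous and sends the ball $\|E\|\le\eta$ of symmetric forms on $U$ into itself. By Brouwer's theorem it has a fixed point, which we take as $E$. The restriction to $P$ is then exactly $I$.

\emph{Step 4: repetition.} Continue with $g_0,\ldots,g_K$. Since $P$ is orthogonal to $b_4$, the update from $b_4$ to $g_0$ keeps the restriction $I$ and makes $b_4-g_0$ orthogonal to $P$. The resulting matrix $H'$ and its inverse have norm $O(1)$, by Lemmas~\ref{lem:rules}(b) and~\ref{lem:bridge}(b) and $q_0\le2F$.

By Lemma~\ref{lem:rules}(d) the run remains orthogonal. Its steps lie in $H'P$ and project to the old steps $s_k$, so they equal $H's_k$. The new points $x_k'$ satisfy $\Pi x_k'=x_k-he$, their values are $f_k-h$, and
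\begin{equation}\label{eq:replay}
\|x_k'-x_0'\|=O(\Theta F),\qquad b_4\T(x_k'-x_0')=g_0\T(x_k-x_0)=O(F).
\end{equation}

\emph{Step 5: verification.} Condition (T1) holds by construction. We check the gaps in each part of the run, taking $C_2$ large.

Before $x^*$, the old and steering gradients are covered by Lemma~\ref{lem:steer}, and $a_1$ by \eqref{eq:a1}. The number $b_1\T x$ equals $f^*-\mu/2$ throughout. The other six bridge gradients have gaps at least $32L-O(F)$, by Table~\ref{tab}, \eqref{eq:bridge} and \eqref{eq:a1}.

At stations $0$ to $3$, the bridge gradients are covered by Lemma~\ref{lem:bridge}(c). The old and steering gradients have positive gaps at $x^*$. The step $-\mu\nu$ increases these gaps, since their slopes exceed $1/2$. At the later stations we use \eqref{eq:drag} and the last two rows of Table~\ref{tab}. By \eqref{eq:oldslope}, the old gradients have gaps at least $21L$, $L$ and $L/2$ at stations $1$, $2$ and $3$, up to errors $O(F)$. By \eqref{eq:midslope}, the steering gradients have gaps at least $3L$ at stations $1$ to $4$.

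During the repetition, including its final point, the old gradients have the same gaps as in the given trajectory. A steering gradient has norm $O(1/\Theta)$. A bridge gradient is a bounded multiple of $b_4$ plus a bounded combination of $a_1,X,Z,Y_j$, whose norms are $O(1/\Theta)$. By \eqref{eq:replay}, the gaps of all these gradients differ by $O(F)$ from their gaps at station $4$. They thus stay above $L/4$.

This proves (T2). It also proves (T3), because the new gradients have norm $O(\sqrt L)$. The same formulas show that all gaps and values are $O(L)$ in absolute value.

In a bridge step, the vector $\nu_k$ is a bounded multiple of $\nu$ on the earlier coordinates. Its six other entries are $O(\mu^{-1/2})$, by Lemma~\ref{lem:bridge}(a). In the repetition it is $H'$ times the old vector. So all these vectors have norm $O(\Theta)$. The six bridge entries of the ridge vector are $O(\Theta)$. Those of the starting point are $O(\Theta L)$, since $b_1,X,Z,Y_j$ are bounded combinations of bridge gradients. Hence (T4) holds, and we have a trajectory of size $(O(\Theta),O(L))$ in $\R^{n+10}$.

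\emph{Step 6: cleaning.} By \eqref{eq:B}, the inverse of the last matrix is $(H')^{-1}+H_K^{-1}-I$. It has norm $O(1)$ and determinant $1$. It differs from $I$ only on $U\oplus\R^{10}$, which has dimension at most $20$ and contains $g_K$. Its eigenvalues therefore lie in $[\Lambda^{-1},\Lambda]$ for an absolute constant $\Lambda$. Lemma~\ref{lem:steer}, with $d=20$ and $E=0$, now gives a clean trajectory in $\R^{n+13}$. Only the two steering phases and the bridge have introduced new gradients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In $\R^1$, the data $K=0$, $g_0=e=1$, $x_0=0$ form a clean trajectory of size $(2,1)$. Apply Lemma~\ref{lem:double} $\ell$ times. We obtain a trajectory in $\R^{13\ell+1}$ with $K\ge2^\ell$, with $m=O(\ell)$ distinct gradients $w_1,\ldots,w_m$, and with $\Theta,F\le2^{O(\ell)}$.

Translate all points by $3Fe$. This preserves the steps and gaps, and now
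\begin{equation}\label{eq:shift}
2F\le w_i\T x_k\le4F,\qquad \|x_k\|\le8\Theta F .
\end{equation}
Adjoin one coordinate vector $v_0$, with entry $1$ in $e$ and entry $0$ in $x_0$, and put $v_i=w_i-v_0$. Near each $x_k$, all $v_i\T x$ with $i\ge1$ are positive, so the function \eqref{eq:abs} equals $\max_iw_i\T x$ there. By (T2), for $k\in[K]$ it is differentiable at $x_k$ with gradient $g_k$.

For $k<K$, the unit step satisfies the sufficient decrease condition by (T1) and $c_1\le1/2$. It satisfies the curvature condition because $g_{k+1}\T s_k=0$. By induction, the algorithm generates $x_0,\ldots,x_K$. Since $f$ is convex, $g_{k+1}\T s_k=0$ also means that $x_{k+1}$ minimizes $f$ on the search line. The remaining bounds follow from (T4), \eqref{eq:basic} and \eqref{eq:shift}.
\end{proof}

\begin{corollary}\label{cor:norm}
There is an absolute constant $C$ such that for every integer $\ell\ge1$ there are a norm $f(x)=\|Ax\|_\infty$ on $\R^{13\ell+1}$, where $A$ has at most $C\ell$ rows, and a point $x_0$ with
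\[
C^{-\ell}\|x\|\le f(x)\le C^\ell\|x\|\quad\text{for all } x,\qquad 1\le f(x_0)\le C^\ell,
\]
for which the following holds. With $H_0=I$ and any line search as in Theorem~\ref{thm:main}, the algorithm completes $2^\ell$ iterations, and $f(x_k)\ge f(x_0)/2$ for all $k\in[2^\ell]$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
Use the translated trajectory above, without the extra coordinate, and let
\[
f(x)=\max\big\{\max_i|w_i\T x|,\ \|x\|_\infty/(5\Theta)\big\}.
\]
By \eqref{eq:shift}, this norm equals $\max_iw_i\T x$ near each $x_k$, and $2F\le f(x_k)\le4F$. The argument for Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\begin{remark}
These instances are easy for the ellipsoid method. The function in Theorem~\ref{thm:main} has Lipschitz constant at most $2C^\ell$, and its minimum over the unit ball is at most $-C^{-\ell}$. The standard bound of $O(n^2\log(G/\varepsilon))$ evaluations for accuracy $\varepsilon$ on the unit ball \cite{Nesterov} shows that a point with negative value, which is an unbounded direction, is found after $O(\ell^3)$ evaluations.
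\end{remark}

\begin{remark}
If $c_1<1/2$, all inequalities that make the unit steps acceptable are strict. The first $2^\ell$ unit steps are then accepted on an open set of data $(v_i,x_0,H_0)$. We have no useful estimate of the size of this set. In particular, we do not claim that the data can be written with polynomially many bits.
\end{remark}

\section{Upper bounds}\label{sec:upper}

We now show that exponential growth is the worst that can happen in the regime of Theorem~\ref{thm:main}, and that it cannot happen with two pieces. Part (a) below is a quantitative form of the main theorem of \cite{XW} and uses their quantity $\psi_k$. The qualitative content of part (b), that the iterates cannot stay in a ball forever, also follows from \cite[Theorem 2]{Xie} and \eqref{eq:budget} below.

\begin{theorem}\label{thm:upper}
Apply the algorithm to \eqref{eq:class}, with $H_0=I$ and any step sizes satisfying \eqref{eq:wolfe} and Assumption~\ref{ass}. Suppose it is confined for $K$ iterations.
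\begin{enumerate}
\item[(a)] If $N=2$, then $K\le3+c_1^{-1}\ln(1+\kappa)$.
\item[(b)] For every $N$, we have $K\le N+16N^2\kappa/(1-c_2)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Assume $K\ge3$. By the curvature condition the two gradients alternate, so $y_{k+1}=-y_k$. Let
\[
u_k=|(w_1-w_2)\T x_k|,\qquad d_k=\alpha_kq_k,\qquad \pi_k=y_k\T p_k>0,
\]
and let $D_k$ be the Gram determinant of $w_1,w_2$ for $\bag{\cdot,\cdot}_k$. We have $r_k=u_k+u_{k+1}$ and $f(x_k)-f(x_{k+1})=d_k-u_{k+1}$. Sufficient decrease, the secant equation and \eqref{eq:B} give, in turn,
\[
u_{k+1}\le(1-c_1)d_k,\qquad \pi_{k+1}=g_{k+1}\T s_k=r_k-d_k<u_k,\qquad D_{k+1}=D_kd_k/\pi_k .
\]
Therefore $\psi_k=\pi_ku_k/D_k=d_ku_k/D_{k+1}$ satisfies
\[
\frac{\psi_{k+1}}{\psi_k}=\frac{\pi_{k+1}u_{k+1}}{u_kd_k}\le1-c_1 .
\]
If $k\le K-3$, then $0<\pi_{k+2}=\alpha_{k+1}(\pi_{k+1}-q_{k+1})$. Computing $D_{k+1}$ from the pair $g_{k+1},y_k$ gives
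\[
D_{k+1}=q_{k+1}r_k-\pi_{k+1}^2<\pi_{k+1}d_k<u_kd_k,
\]
so $\psi_k>1$. Finally, $\pi_0\le G\|y_0\|$, $u_0\le R\|y_0\|$ and $D_0=\|y_0\|^2/\|e\|^2$, so $\psi_0\le\kappa$. Thus $1<(1-c_1)^{K-3}\kappa$, which implies (a).

(b) Since $g_k\T e=1$ and $y_k\T e=0$, \eqref{eq:B} gives
\begin{equation}\label{eq:budget}
\sum_{k<K}\frac1{q_k}=e\T B_0e-e\T B_Ke<\|e\|^2 .
\end{equation}
A block of $N$ consecutive steps involves $N+1$ gradients, so it contains steps $i\le k$ with $g_i=g_{k+1}$. Put $\phi_j=g_j\T\nu_k$. Then $\phi_k=1$, and the curvature condition gives $\phi_i=\phi_{k+1}\le c_2$. Hence $S=\sum_{j=i}^{k-1}|\phi_{j+1}-\phi_j|$ is at least $1-c_2$, and $|\phi_j|\le1+S$ for $i\le j\le k$.

Evaluate the first formula in \eqref{eq:B} at $\nu_k$ and sum over the steps $i,\ldots,k-1$. Using $\nu_k\T B_k\nu_k=1/q_k$, $B_i\succ0$ and $r_j\le4GR$, we obtain
\[
\frac{S^2}{4NGR}\le\sum_{j=i}^{k-1}\frac{(\phi_{j+1}-\phi_j)^2}{r_j}
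\le\sum_{j=i}^{k}\frac{\phi_j^2}{q_j}\le(1+S)^2\sum_{j=i}^k\frac1{q_j}.
\]
Since $S/(1+S)\ge(1-c_2)/2$, each block contributes at least $(1-c_2)^2/(16NGR)$ to \eqref{eq:budget}. There are $\lfloor K/N\rfloor$ disjoint blocks, and (b) follows.
\end{proof}

\begin{remark}
The instances of Theorem~\ref{thm:main} have $N\le2C\ell$ and, for $R=C^\ell$, $\kappa\le2C^{4\ell}$. Fix $c_1\le1/2$, $c_2$ and a unit-first line search. Theorems~\ref{thm:main} and~\ref{thm:upper} show that the longest confinement, over all problems \eqref{eq:class} with $n,N\le t$ and $\kappa\le2^t$, lies between $2^{ct}$ and $O(t^22^t)$ for large $t$, where $c>0$ is absolute. For two pieces it is $O(t)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On a maximum of linear functions with a common descending ridge, BFGS started from the identity matrix either terminates or leaves every ball. With two pieces this takes a number of iterations logarithmic in the condition number. With $O(\ell)$ pieces and variables and condition number $2^{O(\ell)}$, it can take $2^\ell$ iterations for every unit-first line search with $c_1\le1/2$, although every step is an exact line minimization. The same delay occurs on polyhedral norms. Our proof leaves open whether the delay can be produced with rational data of polynomial bit length, and whether it can be forced for every choice of Armijo-Wolfe step sizes.

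\end{document}
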